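\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1.---}\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}

\title{Generalized Lyapunov exponent and universality classes\\
of the weakly disordered Anderson model in dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Lyapunov exponent $\Lambda(q)$ of the Anderson model on
$\mathbb Z^d$ is the growth rate per site of $\mean{|\det(H-E)|^q}$, measured
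from its value without disorder. I determine it at weak disorder for all
$d\ge2$, at energies inside the band other than the band centre and the van Hove
energies. The i.i.d.\ potential $V$ is nearly centred, has a polynomially
bounded density and has a moment of some order $r>0$; its variance may be
infinite. For $-q_0<q<r$, with some $q_0>0$, I prove that
$\Lambda(q)=\mean{|1+gV|^q}-1$ up to a higher power of the disorder strength,
where $g$ is the clean on-site Green function. The infinite volume limit is taken
first. For symmetric disorder in the $\alpha$-stable class, $0<\alpha\le2$, this
gives a closed hypergeometric formula. Unlike its one-dimensional counterpart,
the formula involves a second scaling parameter, the phase of $g$. For a rescaled
centred law with bounded density and all moments finite, the result holds for
every $q>-1$.
\end{abstract}

The moments of the determinant of a disordered Hamiltonian grow exponentially
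with the volume. For a chain, $\det(H-E)$ is, up to a sign, the solution of the
initial value problem, and the growth rate of its $q$-th absolute moment is called
the \emph{generalized Lyapunov exponent} (GLE) \cite{PalVul}. For a
one-dimensional potential whose L\'evy exponent behaves as $c|s|^\alpha$ at small
$s$, Texier \cite{Tex} derived the weak disorder formula
\begin{equation}\label{eq:1D}
\Lambda_{\rm 1D}(q)\simeq\gamma_1\,
\frac{2^\alpha\Gamma(\frac{1+\alpha}2)}{\pi^{3/2}\Gamma(\alpha)\Gamma(1+\frac\alpha2)}\,
\Gamma\Big(\frac{\alpha+2+q}2\Big)\Gamma\Big(\frac{\alpha-q}2\Big)\sin\frac{\pi q}2 .
\end{equation}
Each $\alpha\in\,]0,2]$ thus labels a universality class with a single scale, the
Lyapunov exponent $\gamma_1$. This is single parameter scaling (SPS). He left open
the problem of higher dimensions, where such determinants also arise in counting
the equilibria of pinned elastic manifolds \cite{FLRT}.

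Later work gave an exact secular equation for the one-dimensional Cauchy model
\cite{CTT}, asymptotics of determinants for Gaussian models with a large number
of internal components \cite{BBM,FLO}, and exact results for wires with isotropic
Gaussian channel mixing \cite{FL,Gra}. For the scalar model on $\mathbb Z^d$, the
mean of $\ln|\det(H-E)|$ is known for Cauchy disorder \cite{Llo}, and local laws
for the resolvent have been proved at weak disorder with light tails
\cite{BDH,YY}. These last results describe typical samples. The moments are
dominated by samples whose probability is exponentially small in the volume, and
I know of no earlier determination of the GLE of the scalar model inside the band
for $d\ge2$, even for weak Gaussian disorder.

Let $H_L=H_0+V$ act on a cube of $N=L^d$ sites, with periodic or Dirichlet
boundary conditions. Here $H_0$ is the adjacency matrix and the $V_x$ are i.i.d.\
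with law $\mu$. Write $\mean\cdot$ for the disorder average,
$\int_k=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\D k$, and
\[
h(k)=2\sum_{j=1}^d\cos k_j-E,\qquad
\gamma_0=\int_k\ln|h(k)|,\qquad
g=\int_k\frac1{h(k)-\I0}.
\]
The GLE is
\begin{equation}\label{eq:def}
\Lambda(q)=\lim_{L\to\infty}\frac1N\ln\mean{|\det(H_L-E)|^q}-q\gamma_0 .
\end{equation}
The Dirichlet determinant is, up to a sign, that of the matrix solution of the
initial value problem. Hence $\Lambda$ describes the fluctuations of the sum of
the non-negative Lyapunov exponents.

\head{Main result}
Call $E$ \emph{regular} if $|E|<2d$, $E\neq0$ and $E\notin2d+4\mathbb Z$. Then
$\nabla h\neq0$ on the Fermi surface $\{h=0\}$, the clean density of states is
smooth near $E$, and $\im g>0$. The disorder has \emph{strength} $\eps$, with
exponents $r,\nu>0$, if $\mu$ has a density bounded by $\eps^{-\nu}$ and
\begin{equation}\label{eq:hyp}
|\mean{V\mathbf 1_{|V|\le1}}|+\mean{V^2\mathbf 1_{|V|\le1}}
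+\mean{|V|^r\mathbf 1_{|V|>1}}\le\eps .
\end{equation}

\begin{theorem}
Let $d\ge2$ and let $E$ be regular.

(a) Given $r,\nu>0$, there are $\kappa,q_0>0$ such that for each
$q\in\,]-q_0,r[$, uniformly over disorders of strength $\eps\to0$,
\begin{equation}\label{eq:main}
\Lambda(q)=\Psi(q)+O(\eps^{1+\kappa}),\qquad \Psi(q):=\mean{|1+gV|^q}-1 .
\end{equation}

(b) Let $V=\lambda\xi$, where the law of $\xi$ is fixed and centred, with bounded
density and all moments finite. Then \eqref{eq:main} holds as $\lambda\to0$ for
every $q>-1$, with $\eps=2\mean{V^2}$ and some $\kappa>0$ depending on $q$.
\end{theorem}

The range in (b) cannot be enlarged in general: for Gaussian disorder the moments
of order $q\le-1$ are infinite. To state the analogue of \eqref{eq:1D}, define
$\varphi\in\,]-\pi/2,\pi/2[$ by $\re g=|g|\sin\varphi$.

\begin{corollary}
Let $d\ge2$, let $E$ be regular and let $\alpha\in\,]0,2]$. Let
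$V=c^{1/\alpha}\xi$, where $\xi$ is symmetric, has a bounded density and satisfies
$-\ln\mean{e^{-\I s\xi}}\sim|s|^\alpha$ as $s\to0$. There is $q_0>0$ such that, for
$q\in\,]-q_0,\alpha[$,
\begin{equation}\label{eq:univ}
\Lambda_*(q):=\lim_{c\to0}\frac{\Lambda(q)}c
=|g|^\alpha\,\Gamma(\alpha)\,
\frac{q\,\Gamma(\frac{\alpha-q}2)}{\Gamma(\frac\alpha2)\,\Gamma(1-\frac q2)}\;
{}_2F_1\Big(-\frac\alpha2,\frac{\alpha-q}2;\frac12;\sin^2\varphi\Big).
\end{equation}
\end{corollary}

The factor $1+gV$ is the contribution of one impurity in the clean lattice. The
theorem says that these factors may be treated as independent, although the sample
is much larger than the mean free path $1/\eps$. By \eqref{eq:1D}, this is false
for $d=1$.

The proof has three steps. I first add an energy dependent absorption, which bounds
the resolvent for \emph{every} potential and preserves causality. I then prove a
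local law under the measure tilted by the determinant. Finally, I remove the
absorption by potential theory in its complexified strength.

\head{Models}
The density of $\mu$ is used only in the following lemma, which holds at any real
energy. Throughout, $C$ denotes constants independent of $\eps$ and $L$, and $\eps$
is small.

\begin{lemma}\label{lem:eta}
Let $q$ range over a compact subset of $]-\frac r{1+r},r]$. For small $\eta>0$,
replacing $E$ by $E+\I\eta$ changes $N^{-1}\ln\mean{|\det(H_L-E)|^q}$ by at most
$C\eps^{-C}\eta^{1/C}$, uniformly in $L$. The limit \eqref{eq:def} exists and is the
same for both boundary conditions.
\end{lemma}

\begin{proof}
Replace $V_x$ by $V_x-\I\eta$ one site at a time. The determinant is affine in
$V_x$, with an almost surely nonzero slope. It therefore suffices to compare
$I(z)=\mean{|V-z|^q}$ with $I(z+\I\eta)$, uniformly in $z\in\mathbb C$.

On $\{|V-z|\ge\sqrt\eta\}$ the two integrands have ratio $1+O(\sqrt\eta)$. For
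$q\ge0$, the complementary event contributes at most $C\eps^{-\nu}\sqrt\eta$ to
either integral, whereas $I(z)\ge\frac12(\eps^\nu/4)^q$. For $q<0$, note that this
event has probability at most $C(1+|z|)^{-r}$. H\"older's inequality with exponent
$p=1+1/r$ bounds its contribution by
\[
C\big(\eps^{-\nu}\eta^{(1+pq)/2}\big)^{1/p}(1+|z|)^{-r/(1+r)},
\]
whereas $I(z)\ge\frac12(1+|z|)^q$. This proves the first claim.

At $E+\I\eta$, cutting $n$ bonds changes $\ln|\det|$ by at most $2n\ln(1+2d/\eta)$.
Cutting the sample into independent cubes of a large fixed side shows that the
limit exists for $\eta>0$ and does not depend on the boundary conditions. Now let
$\eta\to0$.
\end{proof}

For part (a), fix $\eta=\eps^{\nu'}$, with $\nu'\ge2$ so large that the error in
Lemma~\ref{lem:eta} is $O(\eps^2)$ for $-\frac r{2+2r}\le q\le r$. From now on the
boundary conditions are periodic. At fixed $\eps$, $L$ is taken so large that
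momentum sums may be replaced by integrals. The matrix $H_0-E$ is denoted by $h$,
like its symbol. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$,
$\|\cdot\|_2$ and $\|\cdot\|_1$.

\head{Formalism}
Set $\ell=\ln(1/\eps)$ and $\delta=\eps^{3\kappa}$, and introduce the Fourier
multipliers
\begin{equation}\label{eq:At}
w=\eps+\I h,\qquad D=|w|^{-1},\qquad
B=B(w)=\int_0^1\frac{w\,\D y}{w+y},\qquad A_t=h-\I\eta-\I tB .
\end{equation}
The integral representation gives
\begin{equation}\label{eq:B}
\frac{|w|}{1+|w|}\le\re B\le|B|\le\min(1,C\ell|w|),\qquad h\,\im B\ge0 .
\end{equation}
Also $\|D\|\le1/\eps$ and $D_{00}\le C\ell$. Let
$F(t)=\ln|\det(1+VA_t^{-1})|$. By Lemma~\ref{lem:eta},
\begin{equation}\label{eq:F0}
\Lambda(q)=\lim_{L\to\infty}N^{-1}\ln\mean{e^{qF(0)}}+O(\eps^2).
\end{equation}
Most of the work goes into the following statement at positive absorption $t$.

\begin{proposition}
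Assume \eqref{eq:hyp} and fix $Q>0$. If $\kappa$ is small enough, depending only
on $d,E,r,Q$, then
\[
N^{-1}\ln\mean{e^{q_1F(t_1)+q_2F(t_2)}}=\Psi(q_1+q_2)+O(\eps\delta\ell^2)
\]
for large $L$, uniformly in $t_1,t_2\in[\delta^3,\delta]$, $|q_i|\le Q$ and
$q_1+q_2\le r$.
\end{proposition}

In its proof, $X\lesssim X'$ means $|X|\le\delta^{-C}X'$, with an exponent $C$ that
depends only on $d,E,r,Q$. Constants and powers of $\ell$ are absorbed in this
notation. Finitely many exponents $C$ occur, and $\kappa$ is chosen so that
\begin{equation}\label{eq:kappa}
\delta^{-C}\eps^\theta\le\delta
\end{equation}
for all of them, where $\theta=\theta(d,E)\in\,]0,\frac1{16}]$ is given by
Lemma~\ref{lem:nest} below.

\emph{Deterministic bounds.} For $t\in[\delta^3,\delta]$ let $G=(A_t+V)^{-1}$ and
$R=D^{-1/2}GD^{-1/2}$. By \eqref{eq:B}, $\im R^{-1}\le-t/C$. Hence, for every real
potential,
\begin{equation}\label{eq:apriori}
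\|R\|\le C\delta^{-3},\qquad |G_{xy}|\le\delta^{-4},\qquad
\sum_y|G_{xy}|^2\lesssim\eps^{-1}.
\end{equation}
Let $G^{(x)}$ be the resolvent with $V_x$ set to zero, and let $a=G^{(x)}_{xx}$. If
$V_x=v$, then
\[
G_{xy}=\frac{G^{(x)}_{xy}}{1+va},\qquad
\frac v{1+va}=(V-VGV)_{xx}=(A_t-A_tGA_t)_{xx}.
\]
Since $|A_t|\le C|w|$, the last expression has modulus at most $\delta^{-4}$, for
all real $v$. As $\im a>0$, it follows that $a$ lies in the convex set
$\mathcal A=\{|a|\le\delta^{-4},\ \im a\ge\delta^4\}$. On this set,
\begin{equation}\label{eq:1va}
1+|v|\lesssim|1+va|\lesssim1+|v| .
\end{equation}

\emph{The tilted measure.} For $\sigma\in[0,1]$, let $\mu_\sigma$ be the mixture of
$\mu$, with weight $\sigma$, and the point mass at zero. It satisfies
\eqref{eq:hyp}. Taylor's formula gives
\begin{equation}\label{eq:mom}
\Big|\int f\,\D\mu_\sigma\Big|\le\eps\quad\text{if }f(0)=0,\quad
|f'|,|f''|\le1\text{ on }[-1,1],\quad |f(v)|\le|v|^r\text{ for }|v|>1 .
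\end{equation}
Let $\E$ denote expectation in the translation invariant probability measure
\[
Z_\sigma^{-1}\,e^{q_1F(t_1)+q_2F(t_2)}\prod_x\mu_\sigma(\D V_x).
\]
Given the other sites, the law of $V_x$ is proportional to
$\omega(v)\mu_\sigma(\D v)$, where
\[
\omega(v)=|1+va_1|^{q_1}|1+va_2|^{q_2}\lesssim(1+|v|)^r
\]
and $a_i$ is the value of $a$ at $t=t_i$. With $m(v)=\min(|v|,1)+\eps$, one finds
from \eqref{eq:1va} and \eqref{eq:mom} that
\begin{equation}\label{eq:omega}
\int\omega\,\D\mu_\sigma-1\lesssim\eps,\qquad
\int m^2\omega\,\D\mu_\sigma\lesssim\eps .
\end{equation}

\emph{The self-energy.} Fix $t\in\{t_1,t_2\}$. Define $\Sigma_x$, a function of the
potential away from $x$, by
\begin{equation}\label{eq:Sigma}
\int\frac{v-\Sigma_x}{1+va}\,\omega(v)\,\mu_\sigma(\D v)=0 .
\end{equation}
This is a conditional, tilted version of the coherent potential condition
\cite{Sov}. Applying \eqref{eq:mom} to the integrands and to their derivatives in
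$a_1,a_2$ shows that $\Sigma_x\lesssim\eps$, and that $\Sigma_x$ is a Lipschitz
function of $(a_1,a_2)\in\mathcal A^2$ with constant $\lesssim\eps$.

Moreover $\im\Sigma_x\le0$. Indeed, \eqref{eq:Sigma} says that
$(\Sigma_x+1/a)^{-1}$ is an average of the points $(v+1/a)^{-1}$, $v\in\mathbb R$,
and $z\mapsto(z+1/a)^{-1}$ maps the lower half-plane onto a disc, which is convex.

Finally, put $Y=(V-\Sigma)G$. By \eqref{eq:Sigma}, row $x$ of $Y$ has conditional
mean zero given the potential away from $x$.

\head{Local law under the tilted measure}
Three lemmas are needed. The first is a fluctuation averaging estimate, in the
spirit of those used for random matrices \cite{EKYY}. Let $\Pi_{p_1}$ keep the
Fourier entries $\widehat Y(k,k')$ of a matrix for which $|k-k'|_\infty\le p_1$
(modulo $2\pi$), and let $R_0$ be the value of $R$ at $V=0$.

\begin{lemma}\label{lem:fluct}
For fixed $p_1>0$ and large $L$,
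\[
\E\|\Pi_{p_1}Y\|_2^2\lesssim Np_1^d,\qquad \E\|R-R_0\|_2^2\lesssim\eps N .
\]
\end{lemma}

\begin{proof}
Let $y_x=(Y_{x,x+u})_u$ be row $x$, translated to the origin. Parseval's identity
gives
\[
\sum_k|\widehat Y(k+p,k)|^2=N^{-1}\Big\|\sum_xe^{-\I p\cdot x}y_x\Big\|^2 .
\]
The first claim therefore follows from the bound on inner products
\begin{equation}\label{eq:cov}
\sum_{x'}|\E(y_x,y_{x'})|\lesssim1 .
\end{equation}
Since $\|y_x\|\lesssim m(V_x)\eps^{-1/2}$, the term $x'=x$ is $\lesssim1$.

For $x'\ne x$, condition on all sites other than $x,x'$, and call this expectation
$\E'$. Write $v=V_x$ and $v'=V_{x'}$. Let $G_i^\circ$ be the resolvent at $t_i$ with
$v=v'=0$. Define $a_i,\omega$ at $x$ and $a_i',\omega'$ at $x'$ from it, and set
$\tau=\sum_i|G^\circ_{i,xx'}|\lesssim1$. Restoring $v,v'$ multiplies the $i$-th
determinant by
\begin{equation}\label{eq:two}
(1+va_i)(1+v'a_i')(1-\zeta_i),\qquad
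\zeta_i=\frac{vv'(G^\circ_{i,xx'})^2}{(1+va_i)(1+v'a_i')}\lesssim m(v)m(v')\tau^2 .
\end{equation}
Restoring them successively and using \eqref{eq:1va} shows that
$|1-\zeta_i|^{\pm1}\lesssim1$. Thus the conditional density of $(v,v')$ with respect
to $\mu_\sigma\otimes\mu_\sigma$ is, up to a normalisation close to one,
\begin{equation}\label{eq:joint}
\omega(v)\,\omega'(v')\,\big(1+j(v,v')\big),\qquad j\lesssim m(v)m(v')\tau^2 .
\end{equation}

Let $y_x^\circ$ be $y_x$ evaluated at $v'=0$, and let $y_{x'}^\circ$ be $y_{x'}$
evaluated at $v=0$. By the rank one formula, restoring $v'$ changes $a_i$ by
$\lesssim m(v')\tau^2$, hence $\Sigma_x$ by $\lesssim\eps\,m(v')\tau^2$. It changes
row $x$ of $G^{(x)}$ by a vector of norm $\lesssim m(v')\tau\eps^{-1/2}$. So
\[
\|y_x-y_x^\circ\|\lesssim m(v)m(v')\,\tau\,\eps^{-1/2},
\]
and likewise for $x'$. Since $y_x$ is centred given $v'$, and $y_{x'}$ is centred
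given $v$,
\[
\E'(y_x,y_{x'})=\E'(y_x-y_x^\circ,\,y_{x'}-y_{x'}^\circ)-\E'(y_x^\circ,y_{x'}^\circ).
\]
The first term is $\lesssim\eps\tau^2$ by \eqref{eq:omega}. In the second, only $j$
contributes, because $\int y_x^\circ\,\omega\,\D\mu_\sigma=0$. So this term is
$\lesssim\eps\tau^2$ as well.

Next, $G_{i,xx'}$ equals $G^\circ_{i,xx'}$ divided by the product in \eqref{eq:two}.
Hence $\tau\lesssim\sum_i|G_{i,xx'}|$ on the event $|v|,|v'|\le1$, whose conditional
probability is at least $1/2$. By \eqref{eq:apriori},
$\sum_{x'}\E\tau^2\lesssim1/\eps$. This proves \eqref{eq:cov}.

For the second claim let $U_x=V_x\mathbf 1_{|V_x|\le1}$. Passing from $U$ to $V$
changes $R$ by a matrix of norm $\lesssim1$ and rank at most $\#\{x:|V_x|>1\}$. This
number has mean $\lesssim\eps N$. By the resolvent identity, passing from $0$ to $U$
changes $R$ by a matrix whose squared Hilbert--Schmidt norm is
\[
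\lesssim\|D^{1/2}UD^{1/2}\|_2^2=\sum_{x,x'}U_xU_{x'}D_{xx'}^2 .
\]
Now $\E U_x^2\lesssim\eps$, and \eqref{eq:joint} gives $\E U_xU_{x'}\lesssim\eps^2$
for $x\ne x'$. Since $D_{00}\lesssim1$ and $\sum_{x'}D_{xx'}^2\lesssim1/\eps$, the
claim follows.
\end{proof}

Set $p_0=\eps^{3/4}$. For a diagonal matrix $b$, let $\bar b$ be obtained by
applying the Fourier multiplier $\prod_j(1-|p_j|/p_0)_+$ to its diagonal, and let
$b^\sharp=b-\bar b$. This multiplier is a convolution with a probability (Fej\'er)
kernel, so $\|\bar b\|\le\|b\|$. The next lemma says that $b^\sharp$ couples the
Fermi surface weakly to itself. Two-denominator bounds of this kind are familiar
from the theory of quantum diffusion \cite{ESY}.

\begin{lemma}\label{lem:nest}
There is $\theta=\theta(d,E)\in\,]0,\frac1{16}]$ such that
$\|D^{1/2}b^\sharp D^{1/2}\|_2\le C\ell^{1/2}\eps^\theta(N/\eps)^{1/2}\|b\|$ for every
complex diagonal matrix $b$.
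\end{lemma}

\begin{proof}
First, no nonzero function $f(k)=\sum_j(\alpha_j\cos k_j+\beta_j\sin k_j)$ vanishes
on an open piece of $\{h=0\}$. Suppose that $f$ does. Shrinking the piece, we may use
$c_j=\cos k_j$ as coordinates, in which the surface is $\sum_jc_j=E/2$. Given
$i\ne j$, choose a point of the piece where $z=c_i+c_j\neq0$; for $d=2$ this uses
$E\ne0$. Along the line $c_i=u$, $c_j=z-u$, we get
\[
\pm\beta_i\sqrt{1-u^2}\pm\beta_j\sqrt{1-(z-u)^2}+(\alpha_i-\alpha_j)u=\text{const}.
\]
The two roots have different branch points. So $\beta_i=\beta_j=0$ and
$\alpha_i=\alpha_j$. Then $f=\alpha_1E/2$ on the surface, and $E\ne0$ forces $f=0$.

Normalise the coefficient vector of $f$. By analyticity, at each point of the
surface some directional derivative of $f$ of finite order, taken in a chart of the
surface, is nonzero. It stays bounded below for nearby points, nearby $f$ and nearby
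level sets of $h$. Recall that on an interval, $|f^{(n)}|\ge1$ implies
$|\{|f|\le s\}|\le C_ns^{1/n}$ \cite{CCW}. By compactness there is thus
$\theta_0\in\,]0,1]$ such that $\{|f|\le s\}$ has area at most $Cs^{\theta_0}$ in each
level set of $h$ close to $\{h=0\}$, uniformly in $f$.

The function $h(k+p)-h(k)$ is of the above form, with coefficient norm comparable to
$|p|$ for $p\in[-\pi,\pi]^d$. Where its modulus exceeds $s$, one of $D(k)$ and
$D(k+p)$ is at most $2/s$. Elsewhere use $D(k+p)\le1/\eps$ and the coarea formula
near the Fermi surface, and $D(k)\le C$ away from it. For $s\le1$ this gives
\[
J(p):=\int_kD(k)D(k+p)\le C\ell\,\big[s^{-1}+\eps^{-1}(s/|p|)^{\theta_0}\big].
\]
The squared norm in the lemma is at most
$CN\|b\|^2\sup_p\min(1,|p|/p_0)^2J(p)$. Take $s=\eps^{7/8}$ and $\theta=\theta_0/16$.
\end{proof}

I now expand around a more strongly damped propagator. By \eqref{eq:B},
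$-\im A_t\ge\eta_*:=\delta^4\eps$. Choose a deterministic number $S$, with
$\eps\le S\lesssim\eps$, such that $|\Sigma_x|^2\le S\eta_*$ always holds. Put
\[
K=(A_t-\I S)^{-1},\qquad W=\Sigma+\I S .
\]
Since $\im\Sigma_x\le0$, one has $\|W\|\le S+\eta_*/2$, while
$\|K\|\le1/(S+\eta_*)$. Therefore
\begin{equation}\label{eq:KW}
G=K-KWG-KY,\qquad \|K\|\,\|W\|\le1-\delta^C,\qquad |K|\le D .
\end{equation}
By \eqref{eq:B}, the symbol of $K$ differs from $(h-\I\eta-\I S)^{-1}$ by at most
$Ct\ell D$. The clean density of states is smooth near $E$, so
\begin{equation}\label{eq:K00}
K_{00}=g+O(\delta\ell^2).
\end{equation}
The third lemma says that a retarded wave which is only deflected by small angles
does not return to its starting point. It relies on the analyticity of $B(w)$.

\begin{lemma}\label{lem:causal}
Let $1\le n\lesssim1$. Let $b_0,\dots,b_n$ be diagonal matrices whose diagonals have
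Fourier support in $|p|_\infty\le p_0$, with $\|b_0\|\le1$ and
$\|b_j\|\le S+\eta_*/2$ for $j\ge1$. Then
$\Tr(b_0Kb_1K\cdots b_nK)\lesssim\eps N$.
\end{lemma}

\begin{proof}
Cover the Brillouin zone by finitely many balls, independent of $\eps$, such that on
each doubled ball either $|h|\ge1/C$, or $\mathbf e\cdot\nabla h\ge1/C$ for a fixed
unit vector $\mathbf e$. Insert a smooth partition of unity, subordinate to these
balls, in the last factor $K$. The total momentum transfer is at most $np_0=o(1)$. In
each term we may therefore multiply all the other factors $K$ by a smooth cutoff
supported in the doubled ball. Every propagator is then of the form $K\chi$, with
$0\le\chi\le1$.

I claim that $K\chi=K_++K_-$, where $\|K_-\|\le C$ and $K_+$ is a convolution whose
kernel is supported in $\{\mathbf e\cdot x>0,\ |x|\le\sqrt L\}$. If $|h|\ge1/C$, take
$K_+=0$. Otherwise write
\[
K=\I/\phi(\I h),\qquad \phi(z)=z+\eta+S+tB(\eps+z).
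\]
The function $\phi$ is positive on $[0,\infty[$ and has a completely monotone
derivative. So $1/\phi$ is completely monotone, and it is the Laplace transform of a
finite positive measure $\rho$ on $[0,\infty[$ \cite{SSV}. Since $\phi(z)\ge z$, we
have $\rho([0,u])\le Cu$. On $\mathbb Z^d$, the kernel of $K\chi$ is
\[
\I\int\rho(\D u)\int_k\chi(k)\,e^{\I k\cdot x-\I uh(k)} .
\]
If $\mathbf e\cdot x\le0$, then $|x-u\nabla h|\ge(|x|+u)/C$ on the support of $\chi$.
Integration by parts bounds the inner integral by $C(1+|x|+u)^{-d-3}$. Hence the
kernel has $\ell^1$ norm at most $C$ on this half-space. Its $\ell^1$ norm on
$\{|x|>\sqrt L\}$ is at most one for large $L$, because the symbol is smooth.
Periodising the kernel proves the claim.

If every propagator is replaced by its part $K_+$, the trace vanishes. Indeed each
step advances along $\mathbf e$, and $n+1$ steps cannot wind around the torus.
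Replace the propagators one at a time. Each error term contains one factor $K_-$ and,
since $n\ge1$, another propagator, whose trace norm is at most $C\ell N$. Bounding the
remaining factors in operator norm gives $C\ell NS(1+CS)^{n-1}\lesssim\eps N$.
\end{proof}

These three lemmas imply the local law
\begin{equation}\label{eq:local}
\E|G_{00}-K_{00}|\lesssim\eps^\theta .
\end{equation}
To prove it, choose a random diagonal matrix $b$, with $\|b\|\le1$, such that
$\Tr b(G-K)=\sum_x|G_{xx}-K_{00}|$. Let $T_n=\bar b\,(-K\overline W)^n$, where the bar
denotes the smoothing defined above. By \eqref{eq:KW}, $\|T_n\|\le1$, and
$\|T_{n_*}\|\le\eps^2$ for some deterministic $n_*\lesssim1$. Since $\Tr b^\sharp=0$,
the product of $b^\sharp$ with any Fourier multiplier has zero trace. Iterating the
first identity in \eqref{eq:KW} now gives
\begin{align*}
\sum_x|G_{xx}-K_{00}|={}&\Tr b^\sharp(G-A_t^{-1})+\Tr T_{n_*}G
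+\sum_{1\le n<n_*}\Tr T_nK\\
&-\sum_{0\le n<n_*}\Tr T_nKW^\sharp G-\sum_{0\le n<n_*}\Tr T_nKY .
\end{align*}
The five kinds of terms are estimated as follows.
\begin{itemize}
\item The first is at most $\|D^{1/2}b^\sharp D^{1/2}\|_2\,\|R-R_0\|_2$ in modulus.
By Lemmas~\ref{lem:fluct} and~\ref{lem:nest}, this has mean $\lesssim\eps^\theta N$.
\item The second is $\lesssim\eps N$, because $\|G\|\lesssim1/\eps$.
\item Each $\Tr T_nK$ with $n\ge1$ is $\lesssim\eps N$, by Lemma~\ref{lem:causal}.
\item One has $\|D^{1/2}T_nKD^{-1/2}\|_2\lesssim(N/\eps)^{1/2}$ and
$\|W\|\lesssim\eps$. So Lemma~\ref{lem:nest} gives
\[
|\Tr T_nKW^\sharp G|\le\|D^{1/2}T_nKD^{-1/2}\|_2\,\|D^{1/2}W^\sharp D^{1/2}\|_2\,\|R\|
\lesssim\eps^\theta N .
\]
\item The matrix $T_nK$ transfers momentum at most $n_*p_0$, and
$\|T_nK\|_2\lesssim(N/\eps)^{1/2}$. Both facts hold for every potential, so the
dependence of $T_n$ on $V$ is harmless. By Lemma~\ref{lem:fluct}, and since $d\ge2$,
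\[
\E|\Tr T_nKY|\lesssim(N/\eps)^{1/2}\,\E\|\Pi_{n_*p_0}Y\|_2
\lesssim N(p_0^d/\eps)^{1/2}\le\eps^{1/4}N .
\]
\end{itemize}
There are $\lesssim1$ terms in all. Translation invariance yields \eqref{eq:local}.

\begin{proof}[Proof of the Proposition]
One has $|a-G_{00}|=|V_0a^2/(1+V_0a)|\lesssim m(V_0)$, whose mean is
$\lesssim\eps^{1/2}$. Thus \eqref{eq:local} gives
$\E|a_i-K_{i,00}|\lesssim\eps^\theta$, where $K_i$ is $K$ at $t=t_i$.

Let $P(a_1,a_2)=\int\omega\,\D\mu-1$. Differentiating the product measure in $\sigma$
gives
\[
\frac1N\frac{\D}{\D\sigma}\ln Z_\sigma=\E\,\frac{P(a_1,a_2)}{1+\sigma P(a_1,a_2)} .
\]
By \eqref{eq:mom}, both $P$ and its Lipschitz constant on $\mathcal A^2$ are
$\lesssim\eps$. In a fixed neighbourhood of $(g,g)$, the Lipschitz constant is at most
$C\eps$, because $\im g>0$. By \eqref{eq:kappa} and \eqref{eq:K00}, the right-hand side
is therefore $P(g,g)+O(\eps\delta\ell^2)$. Since $P(g,g)=\Psi(q_1+q_2)$ and $Z_0=1$,
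integration over $\sigma\in[0,1]$ completes the proof.
\end{proof}

\head{GLE in the universal regime}
It remains to pass from $t\ge t_*:=\delta^3$ to $t=0$. For part (a), take $Q=2r+4$;
this fixes $\kappa$. Let $\widetilde A_t=h-\I\eps-\I tB$. For \emph{complex} $t$ with
$|t|\le\delta$, \eqref{eq:B} gives $|\widetilde A_t|\ge|w|/2$. Hence
\[
u(t)=\ln\Big|\frac{\det(A_t+V)}{\det\widetilde A_t}\,
\frac{\det\widetilde A_0}{\det A_0}\Big|
\]
is the logarithm of the modulus of a function holomorphic near this disc. That
function has no zero in $|t|<\eta$, since $\|B\|\le1$. Moreover
\begin{equation}\label{eq:uF}
u(0)=F(0),\qquad |u(t)-F(t)|\le C\eps\delta\ell^2N\quad(0\le t\le\delta).
\end{equation}
Indeed $|A_t|\ge|h-\I\eta|$ for $t\ge0$, so the derivative of $u-F$ is bounded by
$\sum_k\eps|B|/|A_t\widetilde A_t|\le C\eps\ell^2N$.

\emph{A bound for complex $t$.} With $r_0=\min(r,2)$, I claim that
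\begin{equation}\label{eq:crude}
N^{-1}\ln\mean{e^{r_0u(t)}}\le C\eps\ell^2\qquad(|t|\le\delta).
\end{equation}
The factor $|\det\widetilde A_0/\det A_0|$ is at most $e^{C\eps N}$. The other factor
is $\det(1+\widetilde V\widetilde A_t^{-1})$, where $\widetilde V=V+\I(\eps-\eta)$.
Since $|\widetilde A_t^{-1}|\le2D$, Gram's inequality bounds each principal minor of
$\widetilde A_t^{-1}$ of size $n$ by $(C\ell)^n$. Condition on the set of sites with
$|V_x|>1$ and on their values, and denote this average by a prime. The expansion in
principal minors gives
\begin{align*}
\mean{|\det(1+\widetilde V\widetilde A_t^{-1})|^2}'
&\le\prod_x\big(1+2C\ell\,|\mean{\widetilde V_x}'|+C^2\ell^2\mean{|\widetilde V_x|^2}'\big)\\
&\le e^{C\eps\ell^2N}\prod_{x:\,|V_x|>1}(C\ell|V_x|)^2 .
\end{align*}
Raise this to the power $r_0/2$, use Jensen's inequality, and average using
\eqref{eq:hyp}. This proves \eqref{eq:crude}.

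\emph{Two inequalities valid for every potential.} Let $\varpi_t$ be the harmonic
measure, seen from $t$, of the slit disc $\{|t|<\delta\}\setminus[t_*,\delta]$. It is a
point mass if $t$ lies on the slit. Since $u$ is subharmonic,
\begin{equation}\label{eq:sub}
u(t)\le\int u\,\D\varpi_t .
\end{equation}
For $|t|\le\delta^2$, the mass of $\varpi_t$ on the outer circle is at most
$C\delta^{1/2}$. To see this, compare with the slit disc of centre $t_*$ and radius
$\delta/2$, which a square root maps onto a half-disc.

For a bound in the other direction, use the Poisson--Jensen formula \cite{Ran} in the
disc $|t|<\delta^2$. It expresses $u(t)$ as the Poisson integral of $u$ minus
$\sum_j\mathcal G(t,z_j)$, where $\mathcal G$ is the Green function of the disc and the
$z_j$ are the zeros. With $x=|z_j|/\delta^2\in[\eta,1[$,
\[
\mathcal G(0,z_j)=\ln\frac1x,\qquad
\mathcal G(t_*,z_j)\ge\ln\frac{1+x\delta}{x+\delta}\ge\frac1C\ln\frac1{\max(x,\delta)} .
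\]
Thus $\mathcal G(0,z_j)\le M\,\mathcal G(t_*,z_j)$, where $M=C\ln\eta/\ln\delta\ge2$ does
not depend on $\eps$. The Poisson kernel $\mathcal P$ at $t_*$ is at least $1/2$, so
\[
Mu(t_*)-u(0)\le\int_0^{2\pi}\big(M\mathcal P(\vartheta)-1\big)\,
u(\delta^2e^{\I\vartheta})\,\frac{\D\vartheta}{2\pi},
\]
where the weight is non-negative and has mass $M-1$. Apply \eqref{eq:sub} at $t=0$,
and also under this integral. With $\Delta=u(0)-u(t_*)$, one obtains
\begin{equation}\label{eq:Delta}
\Delta\le\int\big(u-u(t_*)\big)\,\D\varpi^+,\qquad
-\Delta\le(M-1)\int\big(u-u(t_*)\big)\,\D\varpi^- .
\end{equation}
Here $\varpi^\pm$ are \emph{deterministic} probability measures on the slit and the
circle $|t|=\delta$, with mass $O(\delta^{1/2})$ on the circle.

\begin{proof}[Proof of the Theorem]
(a) Set $q_0=\min(\frac1M,\frac r{2+2r})$, fix $q\in\,]-q_0,r[$, and consider the convex
function
\[
\Theta(\beta)=N^{-1}\ln\mean{e^{qu(t_*)+\beta\Delta}},\qquad -q_0\le\beta\le r .
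\]
By \eqref{eq:Delta}, the exponent is at most $(q-\beta')u(t_*)+\beta'\int u\,\D\varpi$,
where $\varpi$ is one of $\varpi^\pm$ and $0\le\beta'\le\max(r,1)$. Decompose
$\varpi=(1-s)\varpi_{\rm slit}+s\varpi_{\rm circ}$ into probability measures, so that
$s=O(\delta^{1/2})$. Put
\[
s'=\frac{\beta's}{r_0},\qquad q_1=\frac{q-\beta'}{1-s'},\qquad
q_2=\frac{\beta'(1-s)}{1-s'} .
\]
The bound on the exponent is then the convex combination
\[
(1-s')\int\big[q_1u(t_*)+q_2u(t)\big]\,\varpi_{\rm slit}(\D t)
+s'\int r_0u(t)\,\varpi_{\rm circ}(\D t).
\]
Here $|q_i|\le Q$ and $q_1+q_2=q+O(\delta^{1/2})<r$. Use H\"older's inequality, then the
Proposition and \eqref{eq:uF} on the slit, and \eqref{eq:crude} on the circle. By
\eqref{eq:mom}, $\Psi$ and $\Psi'$ are $O(\eps)$ near $q$. We get
\[
\Theta(\beta)\le\Psi(q)+C\eps\delta^{1/2}\ell^2\qquad\text{for all }\beta\in[-q_0,r].
\]
At the interior point $\beta=0$, the Proposition gives
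$\Theta(0)=\Psi(q)+O(\eps\delta\ell^2)$. Write $0$ as a convex combination of $q$ and the
endpoint of the opposite sign. Convexity then gives the matching lower bound on
$\Theta(q)$, and so
\[
N^{-1}\ln\mean{e^{qF(0)}}=\Theta(q)=\Psi(q)+O(\eps\delta^{1/2}\ell^2).
\]
Since $\delta=\eps^{3\kappa}$, this and \eqref{eq:F0} prove \eqref{eq:main}.

(b) Condition \eqref{eq:hyp} now holds for every $r$ when $\lambda$ is small, so only
$-1<q<0$ remains. Choose $r$ with $|q|<\frac r{1+r}$, and choose $\nu'$ by
Lemma~\ref{lem:eta} so that \eqref{eq:F0} holds for this $q$.

At energy $E+\I\eta$, changing $V_x$ from $0$ to $v$ changes $\ln|\det|$ by at most
$\ln(1+|v|/\eta)$. Also $\mean{(1+|V|/\eta)\mathbf 1_{|V|>\eps^{1/4}}}$ is smaller than any
power of $\eps$. Replacing $V_x$ by $V_x\mathbf 1_{|V_x|\le\eps^{1/4}}$, site by site,
therefore changes \eqref{eq:F0} by $O(\eps^2)$. It changes $\Psi(q)$ by $O(\eps^2)$ too,
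and preserves \eqref{eq:hyp}.

For the truncated law, $|va_i|$ and $|\zeta_i|$ are at most $1/2$, and \eqref{eq:mom}
requires derivative bounds only on $|v|\le\eps^{1/4}$. The number $Q$ entered the proof of
the Proposition only through $\omega$ and $j$. It now affects constant factors but no
power of $\delta$, so $\kappa$ can be chosen independently of $Q$. Fix $\kappa$, then $M$,
then $Q=2(M+r+2)$. The argument for (a) now applies on the interval $-1\le\beta\le r$.
\end{proof}

\begin{proof}[Proof of the Corollary]
For $\alpha=2$ one has $\mean{V^2}=2c$. Apply the Theorem with $r=2$. Taylor's formula and
dominated convergence give
\begin{equation}\label{eq:alpha2}
\Lambda_*(q)=|g|^2\big(q\cos2\varphi+q^2\sin^2\varphi\big),
\end{equation}
which is \eqref{eq:univ} at $\alpha=2$.

For $\alpha<2$, the assumption on the characteristic function is equivalent to
$\mathrm{Prob}\{|\xi|>x\}\sim(2C_\alpha/\alpha)x^{-\alpha}$, with
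$C_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$ \cite[\S8.1]{BGT}. The Theorem thus applies
for any $r<\alpha$, with $\eps=Cc$ and $\nu=2/\alpha$. Integration by parts and dominated
convergence give
\[
\Lambda_*(q)=C_\alpha|g|^\alpha\ \mathrm{p.v.}\!\int_{\mathbb R}
\big[(1+2v\sin\varphi+v^2)^{q/2}-1\big]\frac{\D v}{|v|^{1+\alpha}} .
\]
Expand in powers of $2v\sin\varphi/(1+v^2)$, whose modulus is at most $|\sin\varphi|<1$.
Odd terms cancel and even terms are Beta integrals. The integral equals
\[
\sum_{n\ge0}\frac{\Gamma(n-\frac\alpha2)\,\Gamma(n+\frac{\alpha-q}2)}{\Gamma(-\frac q2)}\,
\frac{(2\sin\varphi)^{2n}}{(2n)!}
=\frac{\Gamma(-\frac\alpha2)\,\Gamma(\frac{\alpha-q}2)}{\Gamma(-\frac q2)}\,
{}_2F_1\Big(-\frac\alpha2,\frac{\alpha-q}2;\frac12;\sin^2\varphi\Big).
\]
Finally, $C_\alpha\Gamma(-\frac\alpha2)=-2\Gamma(\alpha)/\Gamma(\frac\alpha2)$.
\end{proof}

\head{Cumulants and single parameter scaling}
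Following \cite{Tex}, I take the weak disorder limit first and then expand,
$c\Lambda_*(q)=\sum_{n\ge1}\gamma_nq^n/n!$. I do not claim that higher derivatives in $q$
commute with this limit. Equation \eqref{eq:univ} gives
\[
\gamma_1=c\,|g|^\alpha\,\Gamma(\alpha)\cos\alpha\varphi .
\]
For Cauchy disorder this is $c\,\im g$, the first order term of Lloyd's exact value
$\int_k\ln|h-\I c|-\gamma_0$ \cite{Llo}. Inserting the one-dimensional Green function
$g=\I/(2k)$ returns the value $c\,\Gamma(\alpha)/(2k)^\alpha$ found in \cite{Tex}.

The higher cumulants differ from those of a chain. At $\varphi=0$ one finds
$\gamma_2/\gamma_1=\psi(1)-\psi(\alpha/2)$, with $\psi$ the digamma function, in place of
$2/\alpha$. More importantly, the shape of $\Lambda_*$ depends on $\varphi$. For
$\alpha=2$, \eqref{eq:alpha2} gives $\gamma_2/\gamma_1=2\sin^2\varphi/\cos2\varphi$. For
$\alpha<2$,
\begin{equation}\label{eq:pole}
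\Lambda_*(q)\sim\frac{2C_\alpha|g|^\alpha}{\alpha-q}\qquad(q\to\alpha^-),
\end{equation}
with no factor $\cos\alpha\varphi$ to match the one in $\gamma_1$. The angle $\varphi$ does
vary with the energy, since $|\varphi|\to\pi/2$ at the band edges. In dimension $d\ge2$,
the GLE of each universality class is therefore governed by two parameters, the scale
$c|g|^\alpha$ and the angle $\varphi$.

\head{Large deviations}
Let $\alpha<2$, in the setting of the Corollary. The function $\Lambda_*$ is smooth and
strictly convex, and by \eqref{eq:pole} its slope on $]0,\alpha[$ takes every value
$y>\gamma_1/c$. Convergence of scaled cumulant generating functions to such a limit implies
the corresponding tail asymptotics \cite{PS}. Hence, for these $y$,
\[
\frac1{cN}\ln\mathrm{Prob}\big\{\ln|\det(H_L-E)|>N(\gamma_0+cy)\big\}\longrightarrow
-\sup_{0<q<\alpha}\big[qy-\Lambda_*(q)\big],
\]
where one takes the upper or lower limit $L\to\infty$ and then $c\to0$. The rate behaves as
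$\alpha y$ for large $y$, so the tail exponent of the one-dimensional problem survives.

\head{Universality and the band centre}
Only the small $s$ behaviour of the L\'evy exponent enters \eqref{eq:univ}. The geometry of
the Fermi surface does matter, however, and the condition $E\neq0$ cannot be dropped.

Take $d\ge3$, $E=0$, and centred Gaussian disorder of variance $2c$. The clean density of
states is continuous and even, so $g=\I|g|$, and \eqref{eq:main} would give
$\Lambda(q)\simeq c|g|^2q$. Let $L$ be even and shift the mean of $V_x$ by
$z(-1)^{x_1+\dots+x_d}$, with $z>0$. The determinant is affine in each $V_x$, and the
staggered sign anticommutes with $H_0$. The shifted average of $\det H_L$ therefore has
modulus $\prod_k(h(k)^2+z^2)^{1/2}$. For $q>1$, H\"older's inequality bounds it by
\[
\mean{|\det H_L|^q}^{1/q}\exp\frac{Nz^2}{4c(q-1)} .
\]
Since $\frac12\int_k\ln(1+z^2/h^2)=|g|z+o(z)$, the choice $z=2c(q-1)|g|$ gives
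\[
\liminf_{c\to0}\Lambda(q)/c\ge|g|^2q(q-1).
\]
This exceeds $|g|^2q$ for every $q>2$. The mechanism is the Peierls instability of a nested
Fermi surface, which Lemma~\ref{lem:nest} excludes at regular energies.

\head{Conclusion}
At regular energies and for $-q_0<q<r$, the weak disorder GLE of the Anderson model in
dimension $d\ge2$ is given by the single impurity expression \eqref{eq:main}. The stable
classes of \cite{Tex} persist, with \eqref{eq:univ} in place of \eqref{eq:1D} and with one
more scaling parameter. The dimension enters the proof twice: through the absence of
nesting, and through the inequality $p_0^d\ll\eps$, which expresses that a region somewhat
smaller than the mean free path already contains many scattering events.

Several questions remain. For heavy tails the number $q_0$ obtained here is small, and I have
not proved \eqref{eq:main} on all of $]-1,0[$. At the band centre I have only a lower bound,
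which suggests a transition at $q=2$. The band edge, relevant to the pinning problem of
\cite{FLRT}, is a different regime. Finally, the determinant probes the sum of the Lyapunov
exponents, so these results do not decide SPS for the conductance, which depends on the
smallest ones.

\end{document}
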